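# MEAN AND ALMOST SURE ERRORS OF MULTIVARIATE DENSITY ESTIMATES WITH ARBITRARY KERNELS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a kernel density estimate can behave worse almost surely than in the mean. The kernel may be any probability density of finite norm, and may change arbitrarily with the sample size. For a bounded density with bounded support, the error in every translation-invariant lattice norm, $L_\infty$ included, is almost surely eventually within a constant factor of its mean. The same holds in $L_\infty$ for every bounded density if the kernels have uniformly bounded supports. In $L_p$, $p<\infty$, the ratio of the error to its mean tends to one for every density in $L_p$. In all these cases weak, mean and strong consistency are equivalent. For the Cauchy density and suitable kernels, the equivalence fails in $L_\infty$.

*AMS subject classification:* Primary 62G07; secondary 60E15.
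*Key words and phrases:* Kernel method, strong consistency, rates of convergence, translation invariance, superconcentration.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a probability density function (pdf) $f$ on $R^m$. For an integrable function $K=K_n$, write $K_x=K(\cdot-x)$ and

$$\hat f=n^{-1}\sum_{i=1}^nK_{X_i}.\tag{1.1}$$

The classical choice is $K(u)=a_n^{-m}k(u/a_n)$ with $k$ fixed. For it, Ahmad [1] defined weak, mean and strong $L_p$-consistency, $1\le p\le\infty$. His conditions for strong consistency are more restrictive than those for mean consistency, and his almost sure rate is slower than his rate in the mean. We ask whether such a gap is ever real, for any kernel and any norm.

The closest results are Devroye's. In $L_1$ he proved that the modes of consistency are equivalent [4], and that the ratio of the error to its mean tends to one [5]. For the classical estimate, exact bandwidth conditions were studied by Bai and Chen [2] in $L_p$ and by Bertrand-Retali [3] in $L_\infty$. Goldenshluger and Lepski [11] use deviation bounds in $L_p$, $p<\infty$. The almost sure uniform rates of Giné and Guillou [9] and of Einmahl and Mason [7] require entropy conditions on $k$, and $na_n^m$ at least of order $\ln n$. In weighted uniform norms, which are not translation invariant, behaviour in probability and almost sure behaviour can differ [10].

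The usual tool for passing from the mean to almost sure statements is Talagrand's inequality. At probability $n^{-2}$ it adds a variance term and a term $n^{-1}\|K\|\ln n$, and the latter can exceed the mean error by a factor $\ln n$. We show that translation invariance allows both to be replaced by a first moment term, which is negligible when $K$ is a pdf and the norm is a lattice norm.

Put $Q=[0,1)^m$.

DEFINITION 1.1. An *invariant norm* is a functional $\|u\|=\sup_{h\in H}\int uh$ on $L_1$, possibly infinite, where $H=-H$ is a translation-invariant family of bounded measurable functions. It is a *lattice norm* if, in addition, $\|1_Q\|=1$ and $|u|\le|v|$ implies $\|u\|\le\|v\|$. A *kernel* is any $K\in L_1$ with $0<\|K\|<\infty$. The estimate is *weakly*, *mean*, *strongly* or *completely consistent* if $J=\|\hat f-f\|$ tends to zero in probability, in the mean, almost surely or completely.

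Lattice norms include the $L_p$ norms (with the essential supremum for $p=\infty$) and the normalized Orlicz, Lorentz, Morrey and mixed norms. Since $L_1$ is separable, the supremum may be taken over a countable part of $H$, so the quantities below are measurable. Also $\|v*u\|\le\|v\|_1\|u\|$. We shall use the following condition.

**(S)** *The density $f$ is bounded, and either* (a) *$f$ has bounded support, or* (b) *the norm is $\|\cdot\|_\infty$ and the kernels vanish outside a fixed ball.*

Section 2 proves the basic inequality. Section 3 derives the equivalence of the four modes under (S), and shows that the support requirement cannot simply be dropped. Section 4 compares $J$ with $\mathrm EJ$ for pdf kernels, under (S) and also in $L_p$, $p<\infty$, for all $f\in L_p$.

A gain of $\ln n$ from transitive symmetry is familiar from Friedgut and Kalai [8]. Tikhomirov [20] obtained a related effect for unconditional norms of Gaussian vectors. Those arguments rest on hypercontractivity. Ours rests on Lemma 1 below, which appears to be new.

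Positive constants $C,c$ may change from line to line. They may depend on $m$, $f$, the radius in (b), and the parameters $\delta$, $A$. Except in Theorem 5, where they depend on $p$, they do not depend on the norm. They never depend on $n$, $t$ or the kernel. Symmetrization, contraction, Lévy's and Khintchine's inequalities and cotype are used as in [14].

## 2. A probability inequality

Let $Y_1,\dots,Y_n$ be independent and uniform on $Q$, and let the $\epsilon_i$ be independent random signs. Put $G_h(y)=\int K_yh$ and

$$S=\sum_{i=1}^n\epsilon_iK_{Y_i},\qquad \rho=n^{-1}\mathrm E\|S\|,\qquad \lambda=\sup_{h\in H}\mathrm E|G_h(Y_1)|=\sup_{|w|\le 1_Q}\|K*w\|.$$

Neither $\rho$ nor $\lambda$ involves $f$. For a lattice norm, $\lambda\le\|K\|_1$. We write $[Z]_q=(\mathrm E\|Z\|^q)^{1/q}$.

THEOREM 1. *Let $0<\delta<1/2$ and $A\ge1$. There is a constant $C$ such that the following hold for all $n\ge C$, every invariant norm and every kernel.*

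(i) *For an arbitrary pdf $f$, if $\rho\ge C\lambda n^{\delta-1/2}$, then*
$$\mathrm P\{\|\hat f-z\|\le\rho/C\}\le n^{-A}\quad\text{for every }z\in L_1.$$

(ii) *Under* (S), *for every $t\ge1$,*
$$\mathrm P\{\|\hat f-\mathrm E\hat f\|>Ct(\rho+\lambda n^{\delta-1/2})\}\le n^{-t}.$$

We need three lemmas. Regard $Q$ as a torus with addition $\oplus$. Let $V$ be a nonnegative Borel function of finite families $y_I=(y_i)_{i\in I}$ in $Q$. Call $V$ *admissible* if it is unchanged by relabelling and by a common shift on the torus, and if for every random subset $T$ of $I$ and every $I'\subset I$,

$$\mathrm P\{i\in T\}\ge\alpha\ \text{ for all }i\in I'\quad\Longrightarrow\quad\alpha V(y_{I'})\le\mathrm EV(y_T).\tag{2.1}$$

This property, known as fractional subadditivity, includes monotonicity. Put $V_N(y_I)=\min_{|U|\le N}V(y_{I\setminus U})$. The first lemma says that deleting a small part of a uniform sample can hardly ever reduce $V$ much.

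LEMMA 1. *If $V$ is admissible, $N\ge1$ and $r$ is a positive integer, then*
$$\mathrm P\{V(Y)>8rV_N(Y)\}\le4n(44rN/n)^r.$$

PROOF. Colour the indices independently and uniformly with $4r$ colours, and let $I_j$ be the class of colour $j$. Given $Y$, choose $U_j(I)$ uniformly among the minimizers $U\subset I$ in $V_N(Y_I)$, independently for all pairs $(j,I)$. Let $M_i$ count the colours $j$ for which $i\in U_j(I_j\cup\{i\})$, and put $n_j=|I_j\setminus\{i\}|$.

Given the colouring and $Y_i$, these $4r$ events are independent. By shift invariance their probabilities do not depend on $Y_i$. By exchangeability they are therefore at most $N/(1+n_j)$. The multinomial theorem gives

$$\mathrm E\prod_{j\le r}(1+n_j)^{-1}\le(4r)^r\frac{(n-1)!}{(n-1+r)!}\le(4r/n)^r.$$

Hence $\mathrm P\{M_i\ge r\}\le\binom{4r}{r}(4rN/n)^r\le(44rN/n)^r$.

Put $\pi_i=\mathrm E(M_i\mid Y)/(4r)$. Since $\pi_i\le\frac14+\mathrm P\{M_i\ge r\mid Y\}$, Markov's inequality shows that all $\pi_i\le\frac12$ outside an event of probability $4n(44rN/n)^r$.

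Now let $T=I_1\setminus U_1(I_1)$. The event $i\in U_1(I_1\cup\{i\})$ does not involve the colour of $i$, and its probability given $Y$ is $\pi_i$. Thus $\mathrm P\{i\in T\mid Y\}=(1-\pi_i)/(4r)$. When all $\pi_i\le\frac12$, (2.1) gives

$$V(Y)/(8r)\le\mathrm E(V_N(Y_{I_1})\mid Y)\le V_N(Y).\qquad\square$$

For a finite family $v=(v_i)$ of functions of finite norm, put

$$R(v)=\Big[\sum\epsilon_iv_i\Big]_{\ln n},\qquad L(v)=\max_{\pm}\Big\|\sum\pm v_i\Big\|=\sup_{h\in H}\sum\Big|\int v_ih\Big|.$$

Call $v$ *$s$-narrow* if there is a set of sign vectors, of probability at least $n^{-A}$, on which the sums $\sum\epsilon_iv_i$ have diameter at most $s$. Deleting members of $v$ does not increase $R$ or $L$. It also preserves narrowness, as one sees by passing to the largest section of the set of signs.

LEMMA 2. *Let $n\ge C$. Suppose that $v$ has at most $n$ members, is $s$-narrow, and satisfies $L(v)\le sn^{1/2-\delta}$. Then at most $n^{1-\delta/2}$ members can be deleted so that the remaining family has $R\le Cs$.*

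PROOF. The selection below is in the spirit of the Dvoretzky–Rogers lemma; compare [20, Proposition 16]. Put $b_i(h)=\int v_ih$, and call $i$ *large for $h$* if $|b_i(h)|>sn^{-1/2}$. At most $n^{1-\delta}$ indices are large for $h$. The sum of $b_i(h)^2$ over the other indices is at most $s^2n^{-\delta}$.

Having chosen $T_1,\dots,T_{j-1}$, look for $h_j\in H$ with the following property. If $T_j$ is the set of unused indices that are large for $h_j$, then $\zeta_j=\sum_{i\in T_j}\epsilon_ib_i(h_j)$ satisfies $\mathrm P\{\zeta_j>2s\}\ge n^{-\delta/4}$.

Suppose this succeeds $\ell=\lceil n^{\delta/2}\rceil$ times. By Hoeffding's inequality, the indices outside $T_1\cup\dots\cup T_j$ contribute more than $s$ in absolute value to $\sum\epsilon_ib_i(h_j)$ with probability at most $2\exp(-n^\delta/2)$. On the set of signs given by narrowness, the whole sum lies within $s$ of a constant. So on that set, apart from these exceptional events, $|\zeta_j+\eta_j|\le2s$ for all $j\le\ell$, where $\eta_j$ depends only on the signs in $T_1,\dots,T_{j-1}$. Given those signs, the $j$th inequality fails with probability at least $n^{-\delta/4}$, because $\zeta_j$ is symmetric. Thus

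$$n^{-A}\le\exp(-n^{\delta/4})+2\ell\exp(-n^\delta/2),$$

which is false for large $n$. The selection therefore stops after at most $n^{\delta/2}$ steps. Delete $U=\bigcup T_j$.

Montgomery-Smith [18] proved that, for an absolute constant $c_0$, every $b\ne0$ and every $\tau>0$,

$$\mathrm P\Big\{\sum\epsilon_ib_i>c_0^{-1}\sup\big\{\textstyle\sum a_ib_i:|a|_\infty\le1,\ |a|_2\le\tau\big\}\Big\}\ge c_0^{-1}e^{-c_0\tau^2}.$$

Apply this to the remaining large indices of any $h$, with $\tau^2=\delta\ln n/(8c_0)$. Since the selection has stopped, the supremum is at most $2c_0s$. Treating the other indices by the Cauchy–Schwarz inequality, we obtain

$$\Big\|\sum_{i\notin U}a_iv_i\Big\|\le Cs\big(1+|a|_2/\sqrt{\ln n}\big)\qquad\text{if }|a|_\infty\le2.\tag{2.2}$$

The remaining family is still $s$-narrow. Let $B$ be its set of signs, and let $d(\epsilon)$ be the Euclidean distance from $\epsilon$ to the convex hull of $B$. Talagrand's theorem [19] gives $\mathrm E\exp(d^2/16)\le1/\mathrm P(B)\le n^A$. Hence the $L_{\ln n}$ norm of $d$ is at most $C\sqrt{\ln n}$.

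Let $Z=\sum_{i\notin U}\epsilon_iv_i$, and let $z$ be its value at a point of $B$. By (2.2), $\|Z-z\|\le s+Cs(1+d/\sqrt{\ln n})$. By symmetry, $[Z]_{\ln n}\le[Z-z]_{\ln n}\le Cs$. $\square$

LEMMA 3. *Let $f$ be any pdf, $n\ge C$ and $s\ge2n^{1/2+\delta}(\lambda+4\rho)$. If $(K_{X_i})_{i\le n}$ is $s$-narrow with probability at least $n^{-A}$, then*
$$[S]_{t\ln n}\le Cts\qquad\text{for all }t\ge1.\tag{2.3}$$

PROOF. *Step 1.* Translate $f$ so that $g=\min(f,1)1_Q$ has integral $\alpha>0$. Let $w_1,\dots,w_n$ be independent. Each equals $K_x$, with $x$ drawn from $g/\alpha$, with probability $\alpha$, and equals zero otherwise.

The family $w$ can be obtained by thinning $(K_{X_i})$, so it is $s$-narrow with probability at least $n^{-A}$. It can also be obtained by thinning $(K_{Y_i})$. Symmetrization and contraction therefore give

$$\mathrm EL(w)\le\mathrm E\sup_h\sum|G_h(Y_i)|\le n(\lambda+4\rho).$$

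So $L(w)\le sn^{1/2-\delta}$ with probability at least $1/2$.

We now use a device from graph colouring [15]. For either of these two properties, let $D$ be the least number of deletions that produces it. Changing one $w_i$ changes $D$ by at most one. By the bounded differences inequality [17], each of the events $D-\mathrm ED\ge x$ and $D-\mathrm ED\le-x$ has probability at most $\exp(-2x^2/n)$. Since $\mathrm P\{D=0\}\ge n^{-A}$, we get $\mathrm ED\le(An\ln n)^{1/2}$, and then $\mathrm P\{D>n^{3/4}\}\le e^{-\sqrt n}$.

Make both sets of deletions and apply Lemma 2. Outside an event $F$ of probability at most $2e^{-\sqrt n}$, we obtain a set $U$ with

$$|U|\le N=3n^{1-\delta/2},\qquad R((w_i)_{i\notin U})\le Cs.\tag{2.4}$$

On $F$ put $U=\emptyset$.

*Step 2.* Write $R(y_I)$ for $R((K_{y_i})_{i\in I})$, and put

$$V(y_I)=\int_QR((y_i\oplus u)_{i\in I})\,du.$$

The function $a\mapsto R((a_iv_i))$ is convex and even in each coordinate. So Jensen's inequality gives (2.1), and $V$ is admissible. A shift on the torus cuts $Q$ into at most $2^m$ boxes and translates each of them. Since $R$ is monotone, subadditive and translation invariant, $2^{-m}R\le V\le2^mR$.

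Generate $w$ as follows. Take $\xi$ uniform on $Q$ and independent of $Y$. Retain $i$ with probability $g(Y_i\oplus\xi)$, and put $w_i=K_{Y_i\oplus\xi}$ if it is retained. Let $T$ be the set of retained indices outside $U$, with $T=\emptyset$ on $F$. By (2.4), $V(Y_T)\le Cs$. Moreover,

$$\mathrm P\{i\in T\mid Y\}\ge\alpha-\mathrm P(F\mid Y)-\mathrm P\{i\in U\mid Y\}.$$

The last probability exceeds $\alpha/4$ for at most $4N/\alpha$ indices. Also $\mathrm P(F\mid Y)\le\alpha/4$ outside an event of probability $8e^{-\sqrt n}/\alpha$. Outside that event, (2.1) yields $V_{4N/\alpha}(Y)\le Cs$. Lemma 1 with $r=\lceil10/\delta\rceil$ now gives, for large $n$,

$$\mathrm P\{R(Y)>C_1s\}\le n^{-3}.\tag{2.5}$$

*Step 3.* Put $a=e^3C_1s$. By (2.5) and Markov's inequality given $Y$, we have $\mathrm P\{\|S\|>a\}\le2n^{-3}$. Since $R(Y)\ge\|K\|$ always, (2.5) also shows that each summand of $S$ has norm at most $a$.

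We finish by Hoffmann-Jørgensen's iteration. Stop the partial sums each time they have moved by more than $a$ since the preceding stop. If $\|S\|>2aj$, there are at least $j$ stops. Independence and Lévy's inequality give

$$\mathrm P\{\|S\|>2aj\}\le(4n^{-3})^j\le n^{-2j},\qquad j=1,2,\dots$$

Thus $\|S\|$ is stochastically smaller than $2a(1+W/(2\ln n))$, with $W$ standard exponential. This proves (2.3). $\square$

PROOF OF THEOREM 1. (i) Suppose the probability exceeds $n^{-A}$. Take $2n$ observations and $2n$ signs. Exactly $n$ signs are positive with probability at least $1/(2\sqrt n)$. Hence the event

$$\Big\|\sum_{i:\,\epsilon_i=1}K_{X_i}-nz\Big\|\le n\rho/C$$

has probability at least $2n^{-A-1}$. With probability at least $n^{-A-1}$, its conditional probability given the observations is at least $n^{-A-1}$. On the corresponding set of signs, the sums $\sum\epsilon_iK_{X_i}$ have diameter at most $4n\rho/C$.

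Delete the last $n$ observations. Lemma 3 applies with $A+1$ in place of $A$ and

$$s=4n\rho/C+2n^{1/2+\delta}(\lambda+4\rho)\le n\rho\,(6/C+8n^{\delta-1/2}).$$

It gives $n\rho\le C's$, with $C'$ independent of $C$. Since $\rho>0$, this is impossible when $C$ is large and $n\ge C$.

(ii) We have $\mathrm P\{\|S\|\le2n\rho\}\ge1/2$. So Lemma 3 applies to the uniform density, with $A=1$ and $s=12n(\rho+\lambda n^{\delta-1/2})$. Put $q=t\ln n$. Then $[S]_q\le Cts$.

Let $S^X=\sum\epsilon_iK_{X_i}$. For $j\in Z^m$, let $S_j$ be the part of this sum with $X_i\in Q+j$. Choose an integer $M\ge\sup f$ and split the indices at random into $M$ classes. Each class contributes to $S_j$ a sum distributed as a translate of a thinning of $S$. Therefore $[S_j]_q\le M[S]_q$.

In case (a), only boundedly many $S_j$ occur, so $[S^X]_q\le C[S]_q$. In case (b), $\|S^X\|\le C\max_j\|S_j\|$. A nonzero $S_j$ contains some $X_i$, and separating that term gives

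$$\mathrm E\max_j\|S_j\|^q\le\sum_j\sum_{i\le n}\mathrm P\{X_i\in Q+j\}\big(\|K\|+[S_j]_q\big)^q\le n\big((M+1)[S]_q\big)^q.$$

Since $n^{1/q}\le e$, again $[S^X]_q\le C[S]_q$. By symmetrization, $n[\hat f-\mathrm E\hat f]_q\le Cts$. Markov's inequality completes the proof. $\square$

## 3. Consistency

THEOREM 2. *Assume* (S), *and let the norm be a lattice norm. For every sequence of kernels with $\sup_n\|K_n\|_1<\infty$, weak, mean, strong and complete consistency are equivalent.*

PROOF. It suffices to start from weak consistency. Use Theorem 1 with $\delta=1/4$, noting that $\lambda$ is bounded. Part (i), with $z=f$, forces $\rho\to0$. Part (ii) then shows that $\|\hat f-\mathrm E\hat f\|\to0$ completely and in the mean. Finally, the nonrandom quantity $\|\mathrm E\hat f-f\|$ is at most $J+\|\hat f-\mathrm E\hat f\|$, so it tends to zero. $\square$

*Remark 1.* Consider the classical estimate, with $k$ a bounded pdf, $|u|^mk(u)\to0$ at infinity, and $a_n\to0$. The part of $K_n$ outside the unit ball tends to zero uniformly and may be discarded. Thus the four modes are equivalent in $L_\infty$ for every bounded $f$, with no bounded variation or entropy condition on $k$.

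Some restriction on the supports or tails is necessary.

THEOREM 3. *Let $m=1$ and let $f$ be the standard Cauchy density. There are bounded pdfs $K_n$, each of bounded support, such that*
$$\mathrm E\|\hat f-f\|_\infty\to0\qquad\text{and}\qquad\limsup_n\|\hat f-f\|_\infty=\infty\quad\text{almost surely}.$$

PROOF. Let $E_{n,r}$ be the event that each interval $[jn+1,(j+1)n)$, $1\le j\le r$, contains one of $X_1,\dots,X_n$. For fixed $r$ its probability has a positive limit. By the Hewitt–Savage law it occurs for infinitely many $n$, almost surely.

Choose $n_1<n_2<\cdots$ so that, with probability at least $1-2^{-r}$, the event $E_{n,r}$ occurs for some $n\in[n_r,n_{r+1})$. On that range put $r_n=r$. Then $r_n\to\infty$, and almost surely $E_{n,r_n}$ occurs infinitely often.

Write $r=r_n$ and $\theta=1/(8rn^3)$, and let $\langle u\rangle$ be the distance from $u$ to the integers. Put

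$$B_j=\{u\in(-(j+1)n,-jn]:\langle\theta^{-j}u\rangle<\theta\},\qquad B=\bigcup_{j\le r}B_j.$$

Let $K^0$ be the uniform density on $[0,n^{-1/3}]$, and define

$$K_n=(1-\mu)K^0+nr^{-1/2}1_B,\qquad\mu=nr^{-1/2}|B|\le1/(4n).$$

Then $\hat f=(1-\mu)\hat f^0+r^{-1/2}W$, where $\hat f^0$ uses $K^0$ and $W(x)=\#\{i:x-X_i\in B\}$. The empirical distribution function has mean uniform error $O(n^{-1/2})$, so $\mathrm E\|\hat f^0-f\|_\infty\to0$.

If $x-X_i$ and $x-X_l$ lie in the same $B_j$, then $\langle\theta^{-j}(X_i-X_l)\rangle<2\theta$. Since $f$ is unimodal and bounded by one, $\theta^{-j}X_i$ modulo one has density at most 2. So this happens for some $j$ and some $i\ne l$ with probability at most $8rn^2\theta=1/n$.

Otherwise each $B_j$ contributes at most one to $W(x)$. The observations in $[-n/2,n/2]$ then contribute at most two in all, and the expected number of other observations is at most $4/\pi$. Since $W\le n$ always, $\mathrm E\|W\|_\infty\le5$. Mean consistency follows.

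On $E_{n,r}$, choose an observation $X_{i_j}$ in the $j$th interval for each $j\le r$. Every interval of length $2\theta^j$ contains an open interval of length $2\theta^{j+1}$ on which $\langle\theta^{-j}(x-X_{i_j})\rangle<\theta$. Starting from $(0,1)$ and nesting, we find an interval on which $x-X_{i_j}\in B_j$ for every $j$. Hence $\|\hat f\|_\infty\ge r_n^{1/2}$. $\square$

## 4. Rates of convergence

In this section the norm is a lattice norm and, except in Remark 3, $K$ is a pdf. Thus $\lambda\le1$. Put $\beta=\|K*f-f\|$.

We first show that the term $\lambda n^{\delta-1/2}$ is negligible. For the classical estimate in $L_1$, the bound $n^{-2/5}$ below goes back to Devroye and Penrod [6].

LEMMA 4. *For every pdf $f$ and all $n\ge C$,*
$$\int\min(1,|u|^2)K(u)\,du\le C\beta,\qquad \mathrm EJ\ge c(\beta+\rho)\ge c'n^{-2/5}.\tag{4.1}$$

PROOF. On $Q+y$, the function $|u|*1_{[-1,1]^m}$ is at least $\int_{Q+y}|u|$. Hence

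$$\sup_y\int_{Q+y}|u|\le2^m\|u\|.\tag{4.2}$$

Choose a Schwartz function $\chi\ne0$ whose Fourier transform $\tilde\chi$ is real and even. Let $\tilde\chi$ be supported in a small closed ball on which the characteristic function of $f$ has no zero. By Wiener's lemma, $\chi=\psi*f$ for some $\psi\in L_1$. So (4.2) gives

$$\|\chi*\chi-K*\chi*\chi\|_\infty\le\|\psi\|_1\|\chi*(f-K*f)\|_\infty\le C\beta.$$

At the origin, the function on the left equals

$$(2\pi)^{-m}\iint\tilde\chi(z)^2(1-\cos z'u)K(u)\,dz\,du\ \ge\ c\int\min(1,|u|^2)K(u)\,du.$$

This proves the first assertion.

Put $\ell=\lceil n^{1/5}\rceil$. If $K$ has mass at least $1/2$ outside the centred ball of radius $1/(4\ell)$, then $\beta\ge cn^{-2/5}$. Otherwise, cut $Q$ into $\ell$ parallel slabs of equal width. The integral of $K_y$ over a given slab is at least $1/2$ on a set of points $y\in Q$ of volume at least $2^{-m}/\ell$. By Khintchine's inequality, the integral of $S$ over that slab has mean absolute value at least $c(n/\ell)^{1/2}$. Summing and using (4.2), we get $\rho\ge c(\ell/n)^{1/2}\ge cn^{-2/5}$.

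Finally, $\mathrm EJ\ge\beta$ by Jensen's inequality. If $\rho\ge\beta$, then $\rho\ge cn^{-2/5}$, and Theorem 1(i) with $\delta=1/20$ gives $\mathrm EJ\ge c\rho$. $\square$

THEOREM 4. *Assume* (S) *and let $A\ge1$. There is a constant $C$ such that for all $n\ge C$, every lattice norm and every pdf kernel,*

$$\mathrm P\{J>Ct\,\mathrm EJ\}\le n^{-t}\quad(t\ge1),\qquad \mathrm P\{J<C^{-1}\mathrm EJ\}\le n^{-A}.\tag{4.3}$$

*Moreover, $C^{-1}\le\mathrm EJ/(\beta+\rho)\le C$. In particular, for any sequence of such kernels, almost surely*
$$0<\liminf_n J/\mathrm EJ\le\limsup_n J/\mathrm EJ<\infty.$$

PROOF. Take $\delta=1/20$ and put $\gamma=\rho+n^{-9/20}$. By Theorem 1(ii), for some $C_1\ge1$,

$$\mathrm P\{|J-\beta|>C_1t\gamma\}\le n^{-t},\qquad t\ge1.\tag{4.4}$$

By Lemma 4, $n^{-9/20}\le Cn^{-1/20}(\beta+\rho)$. Thus (4.4) and (4.1) give the comparison of $\mathrm EJ$ with $\beta+\rho$, and the first inequality in (4.3).

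If $\beta\ge2C_1A\gamma$, then (4.4) gives $J\ge\beta/2\ge(\beta+\rho)/4$ outside an event of probability $n^{-A}$. Otherwise $\rho\ge c(\beta+\rho)\ge c'n^{-2/5}$ for large $n$, and Theorem 1(i) applies. This proves the second inequality. The last assertion follows from the Borel–Cantelli lemma. $\square$

*Remark 2.* The order of the upper tail cannot be improved. Take $m=1$, $f=1_Q$, $K=n^21_{[0,n^{-2}]}$ and the uniform norm. Up to an error of one, $J=nW$, where $W$ is the largest number of observations in an interval of length $n^{-2}$. Here $\mathrm EW\le2$, while $\mathrm P\{W\ge j\}\ge(2n^2)^{-j}$ for $j\le n$. Also $\mathrm P\{W=1\}\to e^{-1}$, so $J/\mathrm EJ$ does not tend to one. In this example $n^{-1}\|K\|\ln n$ is of order $\mathrm EJ\ln n$, so Talagrand's inequality does not give (4.3).

*Remark 3.* Higher order kernels are covered by Theorem 1. Assume (S), $\sup\|K_n\|_1<\infty$, and $r_n\ge n^{\delta-1/2}$ for some $\delta>0$. If $J=O(r_n)$ in probability, the proof of Theorem 2 gives $\rho=O(r_n)$ and $\beta=O(r_n)$. Hence $J=O(r_n)$ almost surely and in the mean.

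*Remark 4.* By a union bound, Theorem 4 holds simultaneously for polynomially many prescribed kernels, among which one may choose using the data. It also gives $\mathrm E\exp\{b\sup_{n\ge n_0}J/\mathrm EJ\}<\infty$ whenever $n_0\ge C$ and $Cb<\ln n_0$. This is a counterpart, at the true rate, of the maximal inequality of Kuelbs [13] used in [1].

For finite $p$ no support condition is needed, and Talagrand's inequality suffices once Lemma 4 is available. The next theorem extends Devroye's relative stability theorem [5] from $L_1$ to $L_p$.

THEOREM 5. *Let $1\le p<\infty$ and $f\in L_p$. For every sequence of pdfs $K_n\in L_p$,*
$$\|\hat f-f\|_p\big/\mathrm E\|\hat f-f\|_p\to1\quad\text{completely}.$$
*Hence the four modes of $L_p$-consistency are equivalent.*

PROOF. Write $J=\sup_h|n^{-1}\sum(G_h(X_i)-\int fh)|$, where $\|h\|_{p'}\le1$ and $p'$ is conjugate to $p$. The summands are bounded by $b=\|K\|_p+\|f\|_p$, and their variances by $\sigma^2=\sup_h\mathrm EG_h(X_1)^2$. Talagrand's inequality, in the form of Massart [16], states that for $\eta,x>0$,

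$$\mathrm P\big\{|J-\mathrm EJ|>\eta\,\mathrm EJ+C\sigma(x/n)^{1/2}+C(\eta)bx/n\big\}\le2e^{-x}.$$

Take $x=2\ln n$. It suffices to show that $b/(n\mathrm EJ)$ and $\sigma^2/(n(\mathrm EJ)^2)$ are bounded by negative powers of $n$.

The space $L_p$ has cotype $\nu=\max(2,p)$, so $n\rho\ge cn^{1/\nu}\|K\|_p$. By (4.1),

$$\|K\|_p/n\le Cn^{-1/\nu}\mathrm EJ,\qquad\|f\|_p/n\le Cn^{-3/5}\mathrm EJ.\tag{4.5}$$

This deals with $b$.

Put $a=n^{-1/(4\nu)}$ and $K^0(u)=K(u)1_{\{|u|\le a\}}$, with $n$ so large that $a<1/4$. By (4.2) and contraction, there is $x\in[\frac14,\frac34]^m$ with

$$\mathrm E\Big|\sum\epsilon_iK^0(x-Y_i)\Big|\le Cn\rho\le Cn\mathrm EJ.$$

Klass's bound [12] says that, for independent identically distributed symmetric $\xi_i$, one has $n\mathrm E\min(\xi_1^2/\tau^2,|\xi_1|/\tau)\le1$ whenever $\tau\ge C\mathrm E|\sum\xi_i|$ and $\tau>0$. So, with $\tau=Cn\mathrm EJ$,

$$n\int\min\big((K^0/\tau)^2,K^0/\tau\big)\le1.$$

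Let $K'=K^01_{\{K^0\le\tau\}}$ and $K''=K-K'$. The last inequality and the first part of (4.1) give

$$\|K'\|_2^2\le Cn(\mathrm EJ)^2,\qquad\|K''\|_1\le Ca^{-2}\mathrm EJ.$$

Split $G_h=G_h'+G_h''$ accordingly. By Hölder's and Young's inequalities, with $w=2p/(p+1)$,

$$\mathrm EG_h'(X_1)^2\le\|f\|_p\|K'\|_w^2\le Ca^{m/p}\|K'\|_2^2\le Cna^{m/p}(\mathrm EJ)^2.$$

Since $|G_h''|\le\|K\|_p$, (4.5) gives

$$\mathrm EG_h''(X_1)^2\le\|K\|_p\|K''\|_1\|f\|_p\le Cn^{1-1/(2\nu)}(\mathrm EJ)^2.$$

These are the required bounds on $\sigma^2$. $\square$

Theorem 3 shows that the equivalence in Theorem 5 does not extend to $p=\infty$ for all bounded densities. We have not determined exactly which densities of unbounded support satisfy it in $L_\infty$ for every sequence of kernels.
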